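# On monotone and consistent measures of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Queyranne's algorithm splits a family of random variables into two parts of least mutual information. Rizzi showed that such algorithms need only two ordinal properties, monotonicity and consistency. We ask which other measures of dependence have them. Among symmetric measures on finite alphabets that are continuous and vanish at independence, the answer is: only mutual information, up to an increasing change of scale and a truncation. No additivity, convexity or chain rule is assumed. On finite-dimensional quantum systems, the same hypotheses single out quantum mutual information. We also show that, for the Rényi information of any order other than 1, finding a best split takes exponentially many oracle calls when the alphabets may grow with the number of variables.

**Key words:** max-back order, consistent map, mutual information, minimum information partition.

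## Main Section

We treat two settings together. In the *classical* one, a *system* is a random variable on a finite alphabet and its *state* is its law. In the *quantum* one, systems are finite-dimensional, states are density matrices, and *independent* means in a product state. We write $XY$ for the joint system, $\emptyset$ for a trivial system, and $H$ for the Shannon or von Neumann entropy. The mutual information is $I(X;Y)=H(X)+H(Y)-H(XY)$.

A *dependence measure* is a real function $D(X;Y)$ of the joint state of a pair of systems which

- is symmetric in $X$ and $Y$, and invariant under injective relabellings (in the quantum setting, isometries) of either system;
- is continuous on the closed set of all states with given alphabets or dimensions;
- is zero when $X$ and $Y$ are independent.

A finite family $(X_v)_{v\in V}$ then defines a map $d(S,T)=D(X_S;X_T)$ on pairs of disjoint subsets of $V$. All these maps are monotone and consistent in the sense of Rizzi [15] exactly when $D$ has the following properties for all triples of systems:

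- *monotonicity:* $D(A;W)\le D(A;WB)$;
- *consistency:* if $D(A;W)\ge D(B;W)$, then $D(A;WB)\ge D(B;WA)$.

In that case the algorithm of [15] finds a *minimum bipartition*, that is, a set $\emptyset\ne S\ne V$ minimizing $d(S,V\setminus S)$, with $O(|V|^3)$ evaluations of $D$. Individual monotone and consistent maps need not come from submodular functions [15], so the following question arises.

> *Which dependence measures are monotone and consistent?*

Call $\varphi:[0,\infty)\to[0,\infty)$ a *scale* if it is continuous, $\varphi(0)=0$, and for some $\tau\in[0,\infty]$ it is strictly increasing on $[0,\tau)$ and constant on $[\tau,\infty)$.

**Theorem 1** *In either setting, a dependence measure $D$ is monotone and consistent if and only if $D=\varphi(I)$ for a scale $\varphi$.*

Sufficiency is essentially known; see [15] and, for truncation, Brinkmeier [3]. Indeed, $I$ is monotone (in the quantum setting this is strong subadditivity [12]), and $J=I$ satisfies

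$$J(A;WB)+J(B;W)=J(B;WA)+J(A;W). \tag{1}$$

Suppose $\varphi(I(A;W))\ge\varphi(I(B;W))$. Then either $I(A;W)\ge I(B;W)$ and (1) applies, or $I(A;W)\ge\tau$ and $\varphi(I(A;WB))$ is the largest value of $\varphi$.

For necessity we must turn comparisons into equations. Two pairs are *equivalent* if each can be obtained from the other by applying a channel to each side separately. For example, suppose one side holds a classical index, and also a subsystem which, given that index, is independent of everything else. Discarding the subsystem gives an equivalent pair, because it can be regenerated.

Let $\gamma_k=(X_k;Y_k)$, $1\le k\le\ell$, be pairs, taken independent of each other. Let $t_k\ge0$ have sum at most 1. Draw an independent classical index $K$, equal to $k$ with probability $t_k$ and to $0$ with the remaining probability, and let $Y_0$ be trivial. The *lottery* with these terms is the pair

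$$t_1\gamma_1+\dots+t_\ell\gamma_\ell=(X_1\cdots X_\ell\,;\,K\,Y_K),$$

and its *weight* is $\sum t_k$. In particular, $t(X;Y)=(X;Y_t)$, where $Y_t$ denotes $Y$ erased with probability $1-t$. The following hold up to equivalence:

- $1\gamma=\gamma$ and $t(\sum t_k\gamma_k)=\sum tt_k\gamma_k$;
- the pair in any term may be replaced by an equivalent pair;
- a term may be dropped if its weight is zero or its two sides are independent.

The next lemma carries the argument. We first derive the theorem from it.

**Lemma 2** *Let $D$ be a monotone and consistent dependence measure, not identically zero. Then there is a dependence measure $J\ge0$ such that:*

*(a) $J$ takes equal values on equivalent pairs;*

*(b) $J(\sum t_k\gamma_k)=\sum t_kJ(\gamma_k)$ for every lottery;*

*(c) $J$ satisfies (1);*

*(d) $J(\gamma)\ge J(\gamma')$ implies $D(\gamma)\ge D(\gamma')$.*

*Proof of Theorem 1:* We may assume $D\not\equiv0$. We show that $J$ is a multiple of $I$.

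*Classical pairs.* Put $E(X)=J(X;X)$. By (a), $J(X;XY)=E(X)$. Hence (1), with $(A,B,W)=(X,XY,Y)$, gives

$$J(X;Y)=E(X)+E(Y)-E(XY). \tag{2}$$

In particular $E$ is additive on independent variables. Let $F$ be the coin that decides the erasure in $X_t$. Then $E(XX_t)=E(XF)=E(X)+E(F)$, so (b) and (2) give $tE(X)=E(X_t)-E(F)$. In terms of laws,

$$E(1-t,tp_1,\dots,tp_m)=E(1-t,t)+tE(p_1,\dots,p_m).$$

By induction on $m$, using this identity to split off the first coordinate, we obtain

$$E(p_1,\dots,p_{m-1},qp_m,(1-q)p_m)=E(p_1,\dots,p_m)+p_mE(q,1-q).$$

Faddeev's theorem [4] says that a continuous symmetric function of finite probability vectors obeying this recursion is a multiple of $H$. By (2), there is a $c\ge0$ with $J=cI$ on classical pairs.

*Quantum pairs.* The dependence measure $\Delta=J-cI$ satisfies (a), (b) and (c), since $I$ does, and it vanishes on classical pairs. Let $Q$ have dimension $m$; after an isometry we may assume $m\ge3$. Let $G$ be an independent uniform classical key indexing the $m^2$ Weyl unitaries, and let $Q^G$ be the result of applying the chosen unitary to $Q$. This is the quantum one-time pad [1]: for any pair $(Q;Y)$, the systems $Q^G$ and $Y$ are independent. On the other hand, $(Y;Q^GG)$ is equivalent to $(Y;Q)$. So (1), with $(A,B,W)=(G,Y,Q^G)$, gives

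$$\Delta(Q;Y)=\Delta(G;Q^GY)-\Delta(G;Q^G). \tag{3}$$

Both pairs on the right have a classical side. It therefore suffices to show that $\Delta$ vanishes on such pairs.

Write $u(\rho)=\Delta(G;Q^G)$ when $Q$ has state $\rho$. Let $K$ be classical with law $(p_1,\dots,p_\ell)$, and let $Q$ have state $\rho_k$ given $K=k$. Realize the key as $G=G_K$, where $G_1,\dots,G_\ell$ are independent keys. Each of $G$, $G_1\cdots G_\ell$ and $Q^G$ is independent of $K$. Using (1) with $W=K$, then (a), then (1) again, we get

$$\Delta(G;KQ^G)=\Delta(Q^G;KG)=\Delta(Q^G;KG_1\cdots G_\ell)=\Delta(G_1\cdots G_\ell;KQ^G).$$

The last pair is a lottery, so (b) and (3) yield

$$\Delta(Q;K)=\sum_k p_ku(\rho_k)-u\Big(\sum_k p_k\rho_k\Big). \tag{4}$$

Suppose the $\rho_k$ are the projections onto the vectors of an orthonormal basis. Then $(Q;K)$ is classical up to a unitary, and (4) is zero. Taking $p_k=1/m$ shows that $u$ has the same sum over every orthonormal basis. Gleason's theorem [7] says that, in dimension at least 3, a nonnegative function on rank-one projections with this property has the form $\rho\mapsto\operatorname{tr}M\rho$ for a Hermitian $M$. Our $u$ is continuous, hence bounded, so the theorem applies after adding a constant.

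The vanishing of (4) on spectral decompositions now gives $u(\rho)=\operatorname{tr}M\rho$ for all states $\rho$. Thus $u$ is affine and (4) is always zero. Hence $J=cI$.

*The scale.* By (d) and $D\not\equiv 0$, we have $c>0$ and $D=\varphi(I)$ with $\varphi$ nondecreasing and $\varphi(0)=0$. Since $D(Z;Z)=\varphi(H(Z))$ is continuous in the law of a classical $Z$, each set $\varphi([0,\log m])$ is an interval. So $\varphi$ is continuous.

Suppose $\varphi(a)=\varphi(b)$ with $a<b$. For $x\ge0$, take independent classical $Z_1,Z_2,Z_3$ with entropies $a,b,x$. Apply consistency in both directions to $(A,B,W)=(Z_1Z_3,Z_2Z_3,Z_1Z_2)$. It gives $\varphi(a+x)=\varphi(b+x)$. Thus $\varphi$ is constant on $[a,\infty)$, and $\varphi$ is a scale. $\square$

It remains to prove Lemma 2. For the rest of this section $D$ is a monotone and consistent dependence measure. Then $D\ge0$, and

$$D(A;W)=D(B;W)\quad\text{implies}\quad D(A;WB)=D(B;WA). \tag{5}$$

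In the classical setting, monotonicity only says that applying a *function* to one side cannot increase $D$. By itself, it allows irrelevant noise to increase $D$. We rule this out first.

**Lemma 3** *Applying a channel to one side of a pair does not increase $D$. In particular, $D$ takes equal values on equivalent pairs.*

*Proof:* A quantum channel is an isometry followed by discarding a subsystem, so only the classical setting needs an argument.

Call a variable *fresh* if it is independent of all those already introduced. For fresh $N$, (5) with $W=N$ gives $D(X;YN)=D(XN;Y)$. Let $D^*(X;Y)$ be the supremum of this value over all fresh $N$. Then $D^*$ is symmetric, $D^*\ge D$, and $D^*$ vanishes on independent pairs. The output of a channel is a function of its input and a fresh variable, so channels do not increase $D^*$. We show $D=D^*$ in three steps.

*Step 1: $D^*(Z;Z)=D(Z;Z)$.* Let $N$ be fresh. As $t$ goes from 0 to 1, the value $D(Z_tN;Z)$ moves continuously from 0 to at least $D(Z;Z)$. Choose $t$ where it equals $D(Z;Z)$. Then (5), with $(A,B,W)=(Z_tN,Z,Z)$, gives

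$$D(Z;Z)=D(Z_tN;Z)=D(Z;ZZ_tN)\ge D(Z;ZN).$$

It follows also that $D^*(X;Y)\le D^*(Y;Y)=D(Y;Y)<\infty$ for every pair.

*Step 2: $D^*$ is continuous.* Given $(X;Y)$, let $Z$ be a fresh variable on the alphabet of $Y$. The difference $D(Z;Z)-D(X;YZ)$ is at most 0 when $Z$ is constant. By Step 1, it is at least 0 when $Z$ has the law of $Y$. Choose the law of $Z$ so that the difference vanishes. For fresh $N$,

$$D(Z;Z)\le D(ZN;YZ)\le D(ZN;XYZ)\le D^*(Z;Z),$$

so all four numbers equal $D(X;YZ)$. Now (5), with $(A,B,W)=(X,ZN,YZ)$, gives

$$D(X;YN)\le D(X;YZN)=D(ZN;XYZ)=D(X;YZ).$$

Hence $D^*(X;Y)$ is the maximum of $D(X;YZ)$ over the compact set of laws of $Z$ on the alphabet of $Y$. Such a maximum is continuous.

*Step 3.* Suppose $D(X;Y)<D^*(X;Y)$. The value $D^*(Y_t;Y)$ moves continuously from 0 to $D^*(Y;Y)\ge D^*(X;Y)$. So for some $t$,

$$D(X;Y)<D^*(Y_t;Y)<D^*(X;Y).$$

By joining two independent fresh variables, we find a fresh $N$ with both $D(Y_tN;Y)>D(X;Y)$ and $D(X;YN)>D^*(Y_t;Y)$. Consistency gives

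$$D(Y_tN;YX)\ge D(X;YY_tN)\ge D(X;YN)>D^*(Y_t;Y).$$

But $X$ and $Y_t$ are independent given $Y$, so $(Y_tN;YX)$ is obtained from $(Y_t;Y)$ by a channel on each side. This contradicts the last display. $\square$

**Lemma 4** *Let $\lambda$ be a list of terms, possibly empty. The following hold whenever the lotteries involved have weight at most 1.*

*(i) $D(s\gamma+t\gamma+\lambda)=D((s+t)\gamma+\lambda)$.*

*(ii) If $D(s\gamma)\ge D(s'\gamma')$, then $D(s\gamma+\lambda)\ge D(s'\gamma'+\lambda)$.*

*(iii) $D\big(t(A;WB)+t(B;W)\big)=D\big(t(B;WA)+t(A;W)\big)$ for $t\le1/3$.*

*Proof:* (i) We may assume $s+t>0$. Write $(s+t)\gamma+\lambda=(XR;B)$, where $X$ comes from $\gamma$ and $R$ from $\lambda$. Let $X'$ be an independent system in the same state as $X$. Let $W$ be an independent coin showing heads with probability $s/(s+t)$. Put $A=(X,X',R)$ on heads and $A=(X',X,R)$ on tails.

Since $X,X',R$ are independent, $A$ is independent of $W$, and so is $B$. By (5), $D(A;WB)=D(AW;B)$. Undoing the swap shows that $(AW;B)$ is equivalent to $(XR;B)$. In $(A;WB)$, when the index in $B$ selects $\gamma$, the coin tells which of the first two registers is involved; otherwise the coin is irrelevant. So this pair is equivalent to $s\gamma+t\gamma+\lambda$.

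For (ii) and (iii), take triples $(A_k,B_k,W_k)$ and weights $t_k$, and draw $K$ as in a lottery. Given $K=k$, put the $k$-th triple in its joint state. Let every $A_j$ and $B_j$ with $j\ne K$ have its own marginal state, independently of everything else. Apply consistency to the three systems $A_1\cdots A_\ell$, $B_1\cdots B_\ell$ and $KW_K$. The side holding $K$ may discard its registers with $j\ne K$. We conclude that

$$\begin{aligned}&D\Big(\sum t_k(A_k;W_k)\Big)\ge D\Big(\sum t_k(B_k;W_k)\Big)\\ \text{implies}\quad &D\Big(\sum t_k(A_k;W_kB_k)\Big)\ge D\Big(\sum t_k(B_k;W_kA_k)\Big).\end{aligned} \tag{6}$$

(ii) We may assume $r=\max(s,s')>0$. Let $(X;Y)=(s/r)\gamma$ and $(X';Y')=(s'/r)\gamma'$ be independent of each other. Use the triple $(X,X',YY')$ with weight $r$. For each term $t_k(U_k;U'_k)$ of $\lambda$, use the triple $(U_k,U'_k,\emptyset)$ with weight $t_k$. Then (6) gives

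$$D(s\gamma+\lambda)\ge D(s'\gamma'+\bar\lambda),$$

where $\bar\lambda$ is $\lambda$ with the two sides of each term exchanged. The same argument, starting from $D(s'\gamma')\ge D(s'\gamma')$ and $\bar\lambda$, gives $D(s'\gamma'+\bar\lambda)\ge D(s'\gamma'+\lambda)$.

(iii) Use the triples $(A,B,W)$, $(B,\emptyset,W)$ and $(\emptyset,A,W)$, each with weight $t$. Both lotteries in the premise of (6) are equivalent to $t(A;W)+t(B;W)$. So (6) applies in both directions. $\square$

*Proof of Lemma 2:* Fix a pair $\sigma$ with $D(\sigma)>0$, and put $g(t)=D(t\sigma)$ for $0\le t\le 1$. This function is continuous, it is nondecreasing by Lemma 3, and $g(0)=0<g(1)$. If $g(a)=g(b)$ with $a<b$, then (i) and (ii) give $g(a+x)=g(b+x)$ for $0\le x\le1-b$, so $g$ is constant on $[a,1]$. Hence $g$ is strictly increasing on some interval $[0,\theta]$ with $\theta>0$.

Let $\gamma$ be any pair. For small $t$ there is a unique $h(t)\in[0,\theta)$ with $D(t\gamma)=g(h(t))$. The function $h$ is continuous and $h(0)=0$. For small $s$ and $t$, (i) and (ii) give

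$$D((s+t)\gamma)=D(s\gamma+t\gamma)=D(h(s)\sigma+h(t)\sigma)=g(h(s)+h(t)).$$

So $h$ is additive near 0, and therefore linear there. Define $J(\gamma)\ge0$ to be its slope. Then (a) holds, $J(\sigma)=1$, and $J$ vanishes on independent pairs.

Fix pairs $\gamma_k$. Replacing terms one at a time by multiples of $\sigma$, and then merging them, we get

$$D\Big(\sum s_k\gamma_k\Big)=g\Big(\sum s_kJ(\gamma_k)\Big)\quad\text{for all sufficiently small }s_k\ge0. \tag{7}$$

Taking $s_k=tt_k$ proves (b). Combining (7) with (iii) proves (c). The case $W=\emptyset$ of (c) shows that $J$ is symmetric.

For (d), let $J(\gamma)\ge J(\gamma')$. For large $m$ we have $D(\frac1m\gamma)\ge D(\frac1m\gamma')$. Split $\gamma$ into $m$ equal terms by (i), replace them one at a time by (ii), and merge them again. This gives $D(\gamma)\ge D(\gamma')$.

It remains to check continuity at a given pair. Choose $t>0$ such that $D(t\gamma)<g(\theta)$ for all $\gamma$ near that pair. Since $J(s\sigma)=s$, property (d) gives first $tJ(\gamma)<\theta$ and then $D(t\gamma)=g(tJ(\gamma))$. So $J(\gamma)=g^{-1}(D(t\gamma))/t$ in this neighbourhood, where $g$ is inverted on $[0,\theta]$. $\square$

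## Some Applications

We first note, in the classical setting, that the hypotheses of Theorem 1 are needed.

- The joint entropy $H(XY)$ has all the properties except vanishing at independence.
- The measure $-I$ has all of them except monotonicity.
- The total variation distance between the joint law and the product of its marginals has all of them except consistency (see Application 1).
- Let $D=I$ when $I<1$, and $D=1+H(XY)$ otherwise. This has all the properties except continuity, and it is not a function of $I$. To check consistency, note that if $I(A;WB)\ge1$, then $D(A;WB)=1+H(ABW)\ge D(B;WA)$. Otherwise the premise gives $I(A;W)\ge I(B;W)$, and (1) applies.

### Application 1 (minimum information partitions [8])

Hidaka and Oizumi [8] used Queyranne's algorithm [14] to find bipartitions of least mutual information. Kitazono, Kanai and Oizumi [10] tested it as a heuristic for some non-submodular measures on dynamical systems. One might hope that Rizzi's framework would justify the method for other dependence measures in our sense.

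In a *max-back order*, each element after the first maximizes $d(\{v\},P)$ over the remaining elements $v$, where $P$ is the set of elements already listed. A pair $(s,t)$ is *good* if $\{t\}$ minimizes $d(S,V\setminus S)$ among the sets separating $s$ from $t$. The algorithm of [15] rests on the fact that, for monotone and consistent maps, every max-back order ends with a good pair.

For three systems listed as $W,A,B$, this statement is precisely consistency. Theorem 1 therefore gives a converse:

> *For a monotone dependence measure $D$, all max-back orders of all families end with a good pair if and only if $D=\varphi(I)$ for a scale $\varphi$.*

For every other monotone dependence measure, three systems already give a counterexample. This includes total variation, whose value $1-\sum p_i^2$ on $(Z;Z)$ is not a function of $H(Z)$. When $D=\varphi(I)$, a minimum bipartition for $I$ is also one for $D$, so Queyranne's original algorithm suffices.

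### Application 2 (Rényi information)

For several standard measures, no other algorithm can help. For classical $X,Y$ let $r=p(x,y)/(p(x)p(y))$, regarded as a random variable under the joint law. For real $\alpha\ge0$ with $\alpha\ne1$, put

$$I_\alpha(X;Y)=\frac1{\alpha-1}\log\mathbb E\,[r^{\alpha-1}].$$

This tends to $I$ as $\alpha\to1$. The $\chi^2$ and Hellinger informations are strictly increasing functions of $I_2$ and $I_{1/2}$, respectively.

**Theorem 5** *Fix a real $\alpha\ge0$ with $\alpha\ne1$, and let $n\ge4$ be even. Suppose a randomized algorithm, given an oracle for $I_\alpha(X_S;X_T)$, finds a minimum bipartition with probability at least $2/3$ for every family of $n$ variables on arbitrary finite alphabets. Then it makes $\Omega(2^n/\sqrt n)$ calls in the worst case. The same holds for total variation.*

*Proof:* We take $X_v=Y_vZ_v$, where the families $Y$ and $Z$ are independent. Their values of $I_\alpha$ then add. The family $Y$ forces the optimum to be a bisection, and $Z$ hides which one.

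Choose a hypergraph on $V$ uniformly from a list of $m$ hypergraphs. Give each of its hyperedges an independent uniform symbol from an alphabet of size $L$. Let $Y_v$ consist of the index $K$ of the hypergraph and the symbols of the hyperedges containing $v$. Let $c_k(S)$ be the number of hyperedges of the $k$-th hypergraph cut by $S$. For $\emptyset\ne S\ne V$, the pair $(Y_S;Y_{V\setminus S})$ has $r=mL^{c_K(S)}$. Hence, as $L\to\infty$,

$$\frac{I_\alpha(Y_S;Y_{V\setminus S})}{\log L}\longrightarrow\begin{cases}\max_kc_k(S)&\text{if }\alpha>1,\\ \min_kc_k(S)&\text{if }\alpha<1.\end{cases}$$

For $\alpha>1$, list the $n$ spanning stars. The limit is then $\max(|S|,n-|S|)$. For $\alpha<1$, list the bisections of $V$, each viewed as two hyperedges. The limit is then zero exactly when $|S|=n/2$. In both cases all bisections have the same value, by symmetry, and the gap to every other bipartition tends to infinity with $L$.

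For $Z$ we use the standard device of hiding one dependent set in a uniform matroid (cf. [9]). Let $P\subset V$ have size $n/2$. For a large prime $q$, choose vectors $a_v\in\mathbb F_q^{n/2}$ in general position, except that those indexed by $P$ lie in a hyperplane. Their rank function is $\operatorname{rk}S=\min(|S|,n/2)$, with the single exception $\operatorname{rk}P=n/2-1$. Put $Z_v=\langle a_v,U\rangle$ with $U$ uniform in $\mathbb F_q^{n/2}$. Then $r$ is constant for each pair $(Z_S;Z_T)$, and

$$I_\alpha(Z_S;Z_T)=\big(\operatorname{rk}S+\operatorname{rk}T-\operatorname{rk}(S\cup T)\big)\log q.$$

Fix $q$, and then a large $L$, both independent of $P$. Now $\{P,V\setminus P\}$ is the unique minimum bipartition. Unless $P\in\{S,T,S\cup T\}$, the answer to a query $(S,T)$ is a default value that does not depend on $P$.

Run a deterministic algorithm for at most $N$ queries on the default answers. If it succeeds for $P$, then $P$ is one of at most $3N$ sets arising in these queries, or one of the two sides of the output. For uniformly random $P$, it thus succeeds with probability at most $(3N+2)/\binom n{n/2}$. Averaging gives the same bound for randomized algorithms.

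Finally, $r\ge1$ in all these instances. So total variation equals $1-\mathbb E[1/r]$, a strictly increasing function of $I_0$. $\square$

### Application 3 (axioms for mutual information)

If the measure in Theorem 1 is also additive over independent pairs, then $\varphi$ is linear. So in both settings, *the monotone, consistent and additive dependence measures are the nonnegative multiples of $I$.*

Fullwood [6] characterized classical mutual information by numerical identities, among them a formula for mixtures. He too concludes by way of (2) and Faddeev's theorem. In the quantum setting, Rubboli, Regula, Berta, Lami and Tomamichel [16] study the normalized measures that satisfy additivity and data processing.

The closest ordinal result we know is that of Frankel and Volij [5], who characterized classical mutual information as an index of segregation. Their axioms prescribe how comparisons behave when populations are pooled, and when rows or columns of a contingency table are split. Here the corresponding properties are conclusions (Lemmas 3 and 4), and the theorem also covers quantum states.

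Some of our tools are adapted from elsewhere. The construction of $J$ follows the usual method of extensive measurement [11]. Linearity under erasure appears as an axiom in the work of Pomatto, Strack and Tamuz [13]. Hiding a system among copies of its marginal, as in Lemma 4(i), is familiar from the convex-split technique [2].
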